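# Average-Linkage is No Better than Random on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average-Linkage is a $\frac13$-approximation for the similarity objective of Moseley and Wang, as is a random tree. Charikar, Chatziafratis and Niazadeh designed an instance on which this ratio is tight. We show that, with random tie-breaking, Average-Linkage already fails on ordinary random instances. Take any stochastic block model, with Bernoulli or Poisson weights, whose means are within a constant factor of each other. Suppose the expected degree tends to infinity and is at most $n^{1-C/\ln\ln n}$, where $C$ depends on that factor. Then the large clusters of Average-Linkage are uncorrelated with the communities, and its value is asymptotically that of a random tree. For Poisson weights and two equal communities we prove that this threshold is correct up to the constant: from degree $n^{1-c/\ln\ln n}$ up to linear degree, Average-Linkage recovers almost all vertices and is asymptotically optimal.

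## 1 Introduction

Hierarchical Clustering (HC) arranges $n$ datapoints as the leaves of a binary tree whose internal nodes are nested clusters. A standard way to build the tree is *Average-Linkage*, which starts from singletons and repeatedly merges the two clusters of highest average similarity. It was designed for full similarity matrices, and fast implementations now apply it to large sparse graphs [Dhulipala et al., 2021].

Following Dasgupta [2016], the quality of a tree can be measured by an objective function. Given similarities $w_{ij}\ge0$ of total weight $\mathcal W$, Moseley and Wang [2017] maximize

$$\mathrm{val}(T)=\sum_{i<j}w_{ij}\,(n-|T_{ij}|),\tag{HC-OBJ}$$

where $T_{ij}$ is the smallest cluster containing $i$ and $j$. They proved that Average-Linkage obtains at least $\frac13(n-2)\mathcal W$, which is the expected value of a random tree.

Charikar, Chatziafratis and Niazadeh [2019] showed that the ratio $\frac13$ is tight, using two interlocking families of cliques with carefully chosen weights. They asked whether such objectives are the right measure for Average-Linkage, and which properties of the data let it beat a random solution. A natural guess is that strong planted clusters, observed through independent noise, are enough.

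**Our Contributions.** We test this guess on the stochastic block model [Holland et al., 1983] and its Poisson version [Karrer and Newman, 2011]. Throughout, ties are broken by independent random priorities. The guess turns out to be false unless the degree is $n^{1-o(1)}$.

> *Let the weights be independent Bernoulli or Poisson variables with arbitrary means in $[\delta p,p]$, for fixed $\delta>0$. If $np\to\infty$ and $p\le n^{-C(\delta)/\ln\ln n}$, then Average-Linkage has value $(\frac13+o(1))n\mathcal W$, and its clusters of linear size are uncorrelated with any fixed set of vertices* (Theorem 4.1).

For example, Average-Linkage misses two communities of degree $n^{0.99}$ that contain $99\%$ of the edges. Since the communities are absent from the tree, the failure cannot be blamed on the objective. With a slowly growing number of communities and slowly vanishing $\delta$, we obtain block models on which the worst-case ratio $\frac13$ is attained (Corollary 4.2). For two equal communities of degree $n^{a}$, with fixed $0<a<\frac12$, a polynomially small fraction of crossing edges is enough to cause failure (Theorem 4.3).

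The unusual threshold is not an artifact of the proof.

> *For two equal communities with Poisson weights of mean $p$ inside and $\delta p$ across, with fixed $0<\delta<1$, Average-Linkage recovers all but $o(n)$ vertices and is a $(1-o(1))$-approximation whenever $n^{-c(\delta)/\ln\ln n}\le p\le1$* (Theorem 5.1).

In this model Average-Linkage therefore needs $n^{2-\Theta(1/\ln\ln n)}$ observed edges, although $\omega(n)$ edges already determine the value of every tree up to a factor $1+o(1)$.

The intuition is as follows. Average-Linkage runs in rounds, and each round doubles the size of almost every cluster. For about $\ln(1/p)$ rounds, a merge is decided by only about $k=\ln n/\ln(1/p)$ edges, no matter how large the clusters have become. It is wrong with probability $e^{-\Theta(k)}$, and these errors add up to a constant when $k$ is of order $\ln\ln n$. The main difficulty in the positive result is to show that errors do not multiply from round to round.

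**Further Related Work.** Alon et al. [2020] gave a $0.585$-approximation for (HC-OBJ). Designed instances that mislead Average-Linkage also appear in Balcan et al. [2014] and, for Gaussian kernels, in Charikar, Chatziafratis, Niazadeh and Yaroslavtsev [2019]. Laber and Batista [2024] separate it from a random tree under metric cohesion criteria.

The closest work studies planted models. Cohen-Addad et al. [2017] apply linkage after a spectral step. Dreveton et al. [2023] prove that Average-Linkage recovers a hierarchical block model at any diverging degree, *if it starts from almost correct communities*. Our results show that it cannot start from singletons instead. Ghoshdastidar et al. [2019] study exact recovery under Gaussian noise for single linkage, complete linkage and comparison-based variants of Average-Linkage. We know of no earlier analysis of the unmodified algorithm on sparse block models.

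Our tools are deferred decisions, the inequality of Harris [1960], and merge rates as used for coalescent processes [Aldous, 1999]. For the standard concentration inequalities we use, see Boucheron et al. [2013].

## 2 Notations and Basics

**Notations.** Let $V=\{1,\dots,n\}$ and $L=\ln n$. For disjoint sets $A,B$, we write $w(A,B)$ for the weight between them and call $w(A,B)/(|A||B|)$ their *density*. For $f:V\to\mathbb R$, $f(A)$ is the average of $f$ on $A$. The *mass* of a family of clusters is the fraction of $V$ that it covers. "Whp" means with probability $1-o(1)$, and $n$ is always sufficiently large.

**Instances.** In a *$(p,\delta)$-instance* the weights are independent, either all Bernoulli or all Poisson, with means $p_{ij}\in[\delta p,p]$. The *two-community instance* has labels $\sigma:V\to\{\pm1\}$ with $\sigma(V)=0$. Its means are $p$ between equal labels and $\delta p$ otherwise. The expected density of $A,B$ is then $pK(\sigma(A)\sigma(B))$, where

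$$K(u)=\tfrac12\big(1+\delta+(1-\delta)u\big).$$

**The algorithm.** Every unordered pair of disjoint sets gets an independent uniform priority in $[0,1]$. Its *score* $X_{AB}$ is the pair (density, priority), ordered lexicographically. Average-Linkage merges the current pair of highest score. The highest density never increases. *Running down to $x$* means running until all current scores are below $x$. The *history* is the list of merges and their scores.

The *block* of $A,B$ consists of the weights in $A\times B$ and the priorities of pairs $A'\subseteq A$, $B'\subseteq B$.

**Lemma 2.1.** *Condition on the history after a given number of merges, or after running down to a given $x$.*

1. *The blocks of the pairs of current clusters are independent. The block of $A,B$ has its original law, conditioned on the following constraints. For each past step at which $A'\subseteq A$ and $B'\subseteq B$ were clusters, $X_{A'B'}$ is below that step's winning score. If we ran down to $x$, also $X_{AB}<x$.*
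2. *For current clusters $A,B$ and any $x'$, the conditional probability of $X_{AB}\ge x'$ is at most the unconditional one.*

*Consequently, for deterministic thresholds $x_{AB}$, the expected number of pairs of clusters that ever coexist and satisfy $X_{AB}\ge x_{AB}$ is at most $n^2\max_{A,B}\mathbb P[X_{AB}\ge x_{AB}]$.*

*Proof.* The history fixes the winners' scores and says that all other pairs had lower scores. Each condition concerns either the inside of one current cluster or a single block, and the winners are of the first kind. This proves (1). The constraints are decreasing events, so (2) is Harris's inequality: under a product measure, an increasing event and a decreasing event are nonpositively correlated. Finally, at most $n^2$ pairs ever coexist, and we apply (2) to each when it first appears. ∎

**Observation 2.2.** *Every binary tree satisfies $\sum_{i<j}(n-|T_{ij}|)=\binom n3$. If $np\ge1$, then whp $w(A,B)$ is within $O(n\sqrt{np})$ of its mean for all disjoint $A,B$, the same holds for $\mathcal W$, and every tree satisfies*

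$$\mathrm{val}(T)=\sum_{i<j}p_{ij}(n-|T_{ij}|)+O(n^2\sqrt{np}).$$

*Proof.* The identity, due to Dasgupta [2016], holds because in each triple exactly one pair is merged first. Bernstein's inequality and a union bound over sign vectors give $|a^\top(w-\mathbb Ew)b|=O(n\sqrt{np})$ for all $a,b\in[-1,1]^n$. As in Charikar, Chatziafratis and Niazadeh [2019], write $n-|T_{ij}|=\sum_{r<n}\mathbf 1\{|T_{ij}|\le r\}$. Each summand is the indicator of an equivalence relation, so it equals $\mathbb E[a_ia_j]$ when the classes get independent random signs. ∎

## 3 Average-Linkage Proceeds in Rounds

This section has two parameters: a number $R\to\infty$ with $R\le n^{1/8}$, and a number of rounds $\tau$ with $2^\tau\le R^{1/10}$. Put $y_0=1/(Rn)$ and $y_1=R/n$.

Let $Y_m$ be a sum of $m$ independent weights of mean $p$, and let $U$ be an independent priority. Define $F_m(x)=\mathbb P[(Y_m/m,U)\ge x]$. By stochastic domination, $\mathbb P[X_{AB}\ge x]\le F_{|A||B|}(x)$.

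For $0\le t<\tau$ we write $s=2^t$, $\mu=ps^2$ and $Y=Y_{s^2}$. For $y\in(0,1)$, let $j(y)$ be the integer $j$ with $\mathbb P[Y>j]<y\le\mathbb P[Y\ge j]$. Let $x_t$ be the score of density $j(y_1)/s^2$ with $F_{s^2}(x_t)=y_1$. We will verify the following assumption in each application.

**(A1)** $F_m(x_t)<y_0$ whenever $m\ge2s^2$.

It implies $x_0>x_1>\cdots$. *Round $t$* continues the run down to $x_t$, and $\mathcal H_t$ is the history at its start.

We define families $\mathcal R_t$ of *regular* clusters of size $2^t$. The family $\mathcal R_0$ consists of the singletons. A cluster belongs to $\mathcal R_{t+1}$ if it is formed in round $t$ from two members of $\mathcal R_t$ and is still present when the round ends.

Within round $t$ we lower the threshold $x$ continuously and call $y=F_{s^2}(x)$ the *time*. By (A1), the round starts before $y_0$, and it ends at $y_1$. A merge of two members of $\mathcal R_t$ before time $y_0$ is *early*. By Lemma 2.1, the expected number of early merges given $\mathcal H_t$ is at most $n/R$.

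If $A,B\in\mathcal R_t$ have children $A_1,A_2$ and $B_1,B_2$, their *half-blocks* are the four sets $A_i\times B$ and $A\times B_i$.

**Lemma 3.1.** *Assume (A1). At time $y\in[y_0,y_1]$, two members $A,B$ of $\mathcal R_t$ that are still present merge at a rate $r_{AB}(y)$ determined by $\mathcal H_t$. With $j=j(y)$ and any $\gamma\ge0$,*

$$\mathbb P[w(A,B)=j,\ \text{all half-blocks have weight}\ge\gamma]-4s^2y_1\mathbb P[Y\ge\gamma]\ \le\ r_{AB}(y)\,\mathbb P[Y=j]\ \le\ 2\,\mathbb P[w(A,B)=j].$$

*The probabilities are unconditional, with $A,B$ treated as fixed sets. For $t=0$ the lower bound is $\mathbb P[w(A,B)=j]$.*

*Proof.* Let $\mathcal C$ be the event that the constraints of Lemma 2.1 hold for all pairs $(A',B')\ne(A,B)$. These constraints are fixed by $\mathcal H_t$ and do not involve the priority of $A,B$. The hazard rate of $X_{AB}$ at threshold $x$ is therefore

$$r_{AB}(y)=\frac{\mathbb P[w(A,B)=j,\ \mathcal C]}{\mathbb P[Y=j]\cdot\mathbb P[\mathcal C,\ X_{AB}<x]}.$$

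Consider a constrained pair $(A',B')\neq(A,B)$ whose smaller member has size $2^i$. That member was merged in round $i$, so a violation requires $X_{A'B'}\ge x_i$. The product $|A'||B'|$ is $4^i$ or at least $2\cdot4^i$, so this has probability at most $y_1$. There are at most $4s^2$ pairs, including $(A,B)$. Hence $\mathbb P[\mathcal C,X_{AB}<x]\ge1-4s^2y_1\ge\frac12$, which gives the upper bound.

Each such $A'\times B'$ lies in a half-block. Its violation is independent of the complementary half-block, which has weight at least $\gamma$ with probability at most $\mathbb P[Y\ge\gamma]$. A union bound gives the lower bound. ∎

Suppose all pairs in a subfamily of $\mathcal R_t$ have rate at least $\kappa$. The expected number $N(y)$ of its members still present satisfies $N'\le-\kappa N(N-1)$, by Jensen's inequality. Therefore

$$N(y)\le1+\frac1{\kappa(y-y_0)}.\tag{1}$$

Our second assumption, for a given $\kappa\le1$, is the following.

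**(A2)** Given $\mathcal H_t$, the family $\mathcal R_t$ splits into two subfamilies, within each of which all rates on $[y_0,y_1]$ are at least $\kappa$.

At the start of round $t$, let $I_t$ count the clusters outside $\mathcal R_t$, and let $M_t$ count their vertices. Let $D_t=|\mathcal R_t|-2|\mathcal R_{t+1}|$ count the members of $\mathcal R_t$ that are *lost* in round $t$.

**Lemma 3.2.** *Under (A1) and (A2), $\mathbb EI_t$ and $\mathbb ED_t$ are $O(\tau n/(\kappa R))$, and $\mathbb EM_t=O(\tau2^\tau n/(\kappa R))$.*

*Proof.* Let $Z_t$ count the members of $\mathcal R_t$ left unmerged by round $t$. By (1), $\mathbb EZ_t\le6n/(\kappa R)$. Let $Z'_t$ count the merges of round $t$ with $|A||B|\ge2s^2$. By (A1) and Lemma 2.1, $\mathbb EZ_t'\le n/R$.

An irregular cluster at the end of the round contains an old irregular cluster, is counted by $Z_t$, or results from a merge counted by $Z_t'$. So $I_{t+1}\le I_t+Z_t+Z'_t$.

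A merge counted by $Z'_t$ loses at most four members of $\mathcal R_t$. Any other losing merge joins one member, or a union of two members, to a cluster of size below $2s$ that contains an old irregular cluster. That cluster grows by at least $s$, so each old irregular cluster is charged at most twice. Thus $D_t\le Z_t+4Z'_t+4I_t$. Finally, $M_t=\sum_{i<t}2^iD_i$. ∎

**Lemma 3.3.** *Assume (A1). Let $g(A,B)\in[0,4]$ and $\rho(A,B)\in[0,1]$ be symmetric and determined by $\mathcal H_t$, with $r_{AB}\ge\rho(A,B)$ on $[y_0,y_1]$. Then, summing over unordered pairs in $\mathcal R_t$,*

$$\sum_{A\cup B\in\mathcal R_{t+1}}g(A,B)\ \ge\ \frac s{20n}\sum_{\{A,B\}}\rho(A,B)g(A,B)-4D_t-\Delta,\qquad \mathbb E\Delta^2=O(n).$$

*Proof.* Join $A,B\in\mathcal R_t$ by an edge if $F_{s^2}(X_{AB})\le s/n$. Given $\mathcal H_t$, the edges are independent, with probabilities between $\rho(A,B)s/(2n)$ and $s/n$. An edge that is present is isolated with probability at least $(1-s/n)^{2n/s}\ge\frac1{10}$.

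An isolated edge becomes a member of $\mathcal R_{t+1}$ unless an endpoint is lost. Indeed, the first endpoint to be merged must use a score at least $X_{AB}$. At most $D_t$ isolated edges have a lost endpoint.

Toggling one edge changes the sum of $g$ over isolated edges by at most $8$. By the Efron–Stein inequality, that sum has conditional variance $O(n)$. ∎

## 4 Random Instances are Tight for Average-Linkage

Call the output tree *blind to $S\subseteq V$* if all its clusters $C$ satisfy $|C\cap S|=|C||S|/n+o(n)$, uniformly in $C$.

**Theorem 4.1.** *Consider $(p,\delta)$-instances with*

$$\delta^{\,3\ln n/\ln(1/p)}\cdot\ln\min(np,1/p)\to\infty.\tag{2}$$

*Then whp Average-Linkage has value $(\frac13+o(1))n\mathcal W$. For any set $S$ fixed in advance, its tree is whp blind to $S$.*

For fixed $0<\delta<1$, condition (2) holds whenever $np\to\infty$ and $p\le n^{-4\ln(1/\delta)/\ln\ln n}$. Indeed, its left side is at least $\delta^6\ln(np)$ if $p\le n^{-1/2}$, and at least $L^{-3/4}\ln(1/p)$ otherwise.

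**Corollary 4.2.** *Fix $0<\alpha<1$. Take $\lceil\ln\ln n\rceil$ communities whose sizes differ by at most one, with edge probability $n^{-\alpha}$ inside and $n^{-\alpha}/(\ln\ln n)^2$ across. Whp the approximation ratio of Average-Linkage is $\frac13+o(1)$.*

*Proof.* Condition (2) holds. The communities have size $o(n)$ and contain a $1-o(1)$ fraction of the weight. A tree that has them as clusters has value $(1-o(1))n\mathcal W$. ∎

**Theorem 4.3.** *For each $\alpha\in(\frac12,1)$ there is $c>0$ with the following property. On the two-community instance with $p=n^{-\alpha}$ and $n^{-c}\le\delta\le1$, whp the tree of Average-Linkage is blind to the communities and has value $(\frac13+o(1))n\mathcal W$.*

### 4.1 Analysis (Proof of Theorem 4.1)

The required rate bounds are collected in the next lemma, whose proof is deferred to Appendix A.

**Lemma 4.4.** *Suppose $R^4\le\min(np,1/p)$. Then (A1) holds, and all rates are at least $\frac14\delta^{2L/\ln(1/p)}-1/R$. If also $np^2\le R^{-4}$, the rates of the two-community instance are at least $\frac12K(\sigma(A)\sigma(B))-1/R$.*

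Take $R=\min(np,1/p)^{1/4}$, $\tau=\lfloor\frac1{10}\log_2R\rfloor$ and $\kappa=\frac18\delta^{2L/\ln(1/p)}$. Condition (2) gives $\delta\kappa\tau\to\infty$. In particular $\kappa,\delta\ge1/\tau$, so all rates are at least $\kappa$ and (A2) holds.

**Step 1: each round forgets.** Fix $f:V\to[-1,1]$ with mean zero. Let $\mathrm E_{A,B}$ denote the average over the clusters $A,B$ that contain two independent uniform vertices at the start of round $t$. Put $v_t=\mathrm E_Af(A)^2$.

Merging $A$ and $B$ decreases this quantity by $\frac{|A||B|}{n(|A|+|B|)}(f(A)-f(B))^2$. Applying Lemma 3.3 with $g=(f(A)-f(B))^2$, we get

$$v_{t+1}\le v_t-\tfrac1{80}\,\mathrm E_{A,B}\big[\rho(A,B)(f(A)-f(B))^2\big]+\eta_t.\tag{3}$$

Here $\rho$ may take any values in $[0,1]$ on the remaining pairs, and $\eta_t=O\big((M_{t+1}+s|\Delta|)/n\big)$. Lemma 3.2 gives $\mathbb E\eta_t\le R^{-1/2}$.

With $\rho=\kappa$, the average in (3) is $2\kappa v_t$. Uniformly in $f$, therefore,

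$$\mathbb Ev_\tau\le e^{-\kappa\tau/40}+\tau R^{-1/2}=o(\delta^2).\tag{4}$$

**Step 2: blindness.** Let $\mathcal P$ be the partition after the $\tau$ rounds. By Lemma 3.2, whp

$$\sum_{A\in\mathcal P}|A|^2\le2^\tau n+M_\tau^2=o(n^2/\tau).\tag{5}$$

Take $f=\mathbf 1_S-|S|/n$. A cluster $C$ either lies inside a part of $\mathcal P$ and has size $o(n)$, or is a union of parts. In the latter case, Cauchy–Schwarz gives $|\sum_{i\in C}f(i)|\le n\sqrt{v_\tau}$, which is $o(n)$ whp.

**Step 3: the value.** Let $P=(p_{ij}/p)$, with unit diagonal, and let $\bar P\ge\delta$ be its average entry. Let $G_{ij}=1-|T_{ij}|/n$. Let $\Pi$ be the projection that averages over the parts of $\mathcal P$, and $\Pi_0$ the projection that averages over $V$.

Applying (4) to each centered column of $P$ and summing, we get whp

$$\|\Pi P\Pi-\Pi_0P\Pi_0\|_F\le2\|(\Pi-\Pi_0)P\|_F=o(\bar Pn).$$

The matrix $G$ is constant on $A\times B$ for distinct $A,B\in\mathcal P$. So it differs from $\Pi G\Pi$ only in the entries counted by (5). Since $\|G\|_F\le n$,

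$$\langle P,G\rangle=\langle\Pi P\Pi,G\rangle+o(\bar Pn^2)=\bar P\sum_{i,j}G_{ij}+o(\bar Pn^2)=\big(\tfrac13+o(1)\big)\bar Pn^2.$$

Observation 2.2 transfers this to the actual weights, because $\bar P\sqrt{np}\to\infty$. ∎

### 4.2 Analysis (Proof of Theorem 4.3)

Take $R=n^{\min(1-\alpha,\,2\alpha-1)/4}$ and $\tau=\lfloor\frac1{10}\log_2R\rfloor$. Splitting $\mathcal R_t$ by the sign of $\sigma(A)$, Lemma 4.4 gives (A2) with $\kappa=\frac15$. Apply (3) with $f=\sigma$ and $\rho=\max(0,K/2-1/R)$. Since $\mathrm E_A\sigma(A)=0$,

$$\mathrm E_{A,B}\big[K(\sigma(A)\sigma(B))(\sigma(A)-\sigma(B))^2\big]=(1+\delta)v_t-(1-\delta)v_t^2\ \ge\ v_t(1-v_t+\delta).$$

By Markov's inequality, whp every round satisfies

$$v_{t+1}\le v_t-\tfrac1{160}v_t(1-v_t+\delta)+R^{-1/4}.$$

For small $c$ we have $R^{-1/4}=o(\delta)$. While $v_t\ge\frac12$, the quantity $1-v_t+\delta$ then grows by a factor of at least $1+\frac1{400}$ per round. This lasts $O(1+\ln(1/\delta))$ rounds, which is at most $\tau/2$ for small $c$. Afterwards $v_{t+1}\le(1-\frac1{320})v_t+R^{-1/4}$, so $v_\tau=o(1)$.

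The centered columns of $P$ are multiples of $\sigma$, and $\bar P\ge\frac12$. Steps 2 and 3 now apply. ∎

## 5 Beating Random above the Threshold

**Theorem 5.1.** *For each fixed $\delta\in(0,1)$ there is $c>0$ with the following property. On the two-community instance with Poisson weights and $n^{-c/\ln\ln n}\le p\le1$, whp the tree of Average-Linkage has two disjoint clusters that differ from the communities in $o(n)$ vertices, and its value is $(1-o(1))$ times the optimum.*

**Proof Sketch.** A wrong merge produces a cluster with equally many vertices from each community. The danger is that such clusters spoil pure ones, which spoil others in turn. We show that the balanced clusters prevent this. They far outnumber the partly spoiled clusters, and they absorb them before the latter can merge with each other. A partly spoiled cluster then survives for only $O(\ln L)$ rounds. Once the clusters have size close to $p^{-1/2}$, direct tail bounds finish the proof.

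### 5.1 Analysis (Proof of Theorem 5.1)

Put $q=K(0)$, $\beta=-\ln K(\frac23)$ and $\epsilon=\beta/200$, so that $q<e^{-\beta}<1$. We choose a constant $\Gamma$ large in terms of $\delta$, and then $c$ small in terms of $\delta$ and $\Gamma$.

Let $R=\exp(L/\sqrt{\ln L})$. Let $\tau$ be the largest integer $t\ge0$ with $p4^t\le L^{-\Gamma}$, or $0$ if there is none. Then $2^\tau=R^{o(1)}$ and $\tau<L-1$. Until Lemma 5.4 we assume $\tau\ge1$. For $t\le\tau$, define $k_t>1$ by

$$k_t\ln\frac{k_t}{p4^t}=L.$$

The next lemma is proved in Appendix B.

**Lemma 5.2.** *We have $\frac{\ln L}{2c}\le k_t\le\frac L{\Gamma\ln L}$ and $0\le\frac1{k_t}-\frac1{k_{t+1}}\le\frac{\ln4}L$. Assumption (A1) holds. For $y\in[y_0,y_1]$, uniformly, $j=j(y)=(1+o(1))k_t$ and*

$$\tfrac12K(\sigma(A)\sigma(B))^j\le r_{AB}(y)\le3K(\sigma(A)\sigma(B))^j.$$

In particular $e^{O(k_t)}=R^{o(1)}$, and (A2) holds with $\kappa=R^{-o(1)}$. By Lemma 3.2 and Markov's inequality, whp for all $t$,

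$$I_t,\ D_t,\ M_t,\ \mathbb E[D_t\mid\mathcal H_t]\ \le\ nR^{-1/2}.\tag{6}$$

Let $\xi_t=(t+1)/L^3$. We divide $\mathcal R_t$ into four classes. The *sign* of $A$ is the sign of $\sigma(A)$.

| class | range of $\lvert\sigma(A)\rvert$ | mass |
|---|---|---|
| neutral | $[0,\xi_t]$ | $z_t$ |
| low | $(\xi_t,\frac23]$ | $l_t$ |
| high | $(\frac23,1-\xi_t)$ | $h_t$ |
| pure | $[1-\xi_t,1]$ | the rest |

Writing $k=k_t$, we will maintain for $t\ge1$ the invariant

$$z_t\ge R^{-1/10},\qquad l_t\le z_tq^ke^{\epsilon k},\qquad h_t\le z_tq^ke^{-\beta k/2}.\tag{7}$$

The symbol $\lesssim$ hides a factor $L^{O(1)}e^{o(k)}$, where the exponent of $L$ is an absolute constant. Since $L\le e^{2ck}$, each such factor is at most $e^{\epsilon k/2}$.

**Lemma 5.3.** *Condition on $\mathcal H_t$, and count only merges in round $t$ that are not early.*

*(a) A neutral cluster merges with a pure one with probability $\lesssim q^k$. A low cluster merges with a pure one with probability $\lesssim e^{-\beta k}$. The latter bound also holds for a high or pure cluster merging with a pure one of opposite sign.*

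*(b) If (7) holds and $\mathbb E[D_t\mid\mathcal H_t]\le nR^{-1/2}$, then a low or high cluster $A$ merges with a low or high cluster with probability $\lesssim e^{-2\epsilon k}$.*

*Proof.* We have $j\xi_t=o(1)$. So pure clusters of equal sign merge at rate at least $\frac13$, and a neutral cluster merges with any member of $\mathcal R_t$ at a rate in $[q^j/3,\,4q^j]$.

(a) By (1), the expected number of pure clusters of one sign present at time $y$ is at most $\min(n,1+3/(y-y_0))$. Its integral over $[y_0,y_1]$ is $O(L)$. Multiply this by the rate bound of Lemma 5.2.

(b) Change time to $\phi=\int_{y_0}^yq^{j(y')}dy'$, so that rates involving a neutral cluster lie in $[\frac13,4]$. Let $N_0=z_tn/s$ be the number of neutral clusters, and put $\phi^*=e^{\beta k/4}/N_0$. Then $\phi^*\le R^{1/10+o(1)}/n$, while the round lasts until $\phi=R^{1-o(1)}/n$.

By (7), the probability that $A$ merges with a low or high cluster before $\phi^*$ is

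$$\lesssim\ \phi^*\,\frac ns\big(l_te^{-\beta k}+h_t\big)q^{-k}\ \lesssim\ e^{-\beta k/4}.$$

It remains to bound the probability that $A$ is still present at $\phi^*$. Let $X(\phi)$ count the neutral clusters present. Let $N(\phi)\ge X(\phi)$ be $N_0$ minus twice the number of non-early merges of two neutral clusters so far. Consider

$$\mathbf 1\{A\text{ is present}\}\cdot(N+2)^{-1/12}.$$

It drops to zero at rate at least $X/3$. It is multiplied by at most $1+\frac1{6N}$ at rate at most $2X^2$. Hence it is a supermartingale. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb P[A\text{ is present at }\phi^*]\le\Big(\frac{\mathbb EN(\phi^*)+2}{N_0+2}\Big)^{1/24}.$$

The neutral clusters counted by $N(\phi^*)$ are of four kinds, with the following expected numbers:

- still present: at most $1+3/\phi^*$, by (1) in the new time;
- merged with a pure cluster: $\lesssim N_0q^k$, by (a);
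- merged with a low or high cluster: at most $(l_t+h_t)n/s$;
- lost or merged early: $O(nR^{-1/2})$.

The total is $\lesssim N_0e^{-\beta k/4}$. So $A$ is present at $\phi^*$ with probability $\lesssim e^{-\beta k/96}\le e^{-2\epsilon k}$. ∎

**Lemma 5.4.** *Whp $z_\tau+l_\tau+h_\tau\le L^{-\Gamma-3}$.*

*Proof.* Singletons are pure, which settles the case $\tau=0$. Otherwise we prove (7) by induction. Clearly $l_1=h_1=0$. Lemma 3.3, with $g$ the indicator of opposite labels, and (6) give $z_1\ge R^{-o(1)}$ whp.

In each round we assume that the constantly many masses estimated below are at most $L^2$ times their conditional expectations. By Markov's inequality, this holds whp in all rounds together. Early merges and lost clusters have mass at most $R^{-1/2+o(1)}$, which is negligible in every estimate.

*Neutral clusters persist.* A union of two neutral clusters is neutral. By Lemma 5.3(a) and (7), the fraction of neutral clusters that do not end up in such a regular union is $\lesssim e^{-\beta k/2}$. This is at most $L^{-2}$. Hence $z_{t+1}\ge z_i/2$ for all $1\le i\le t$, which gives the first part of (7).

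*Births.* Call a low member of $\mathcal R_{t+1}$ a *continuation* if its children are low and neutral. Call a high member a continuation if its children are high and pure, of equal sign. All other low or high members are *births*.

Two pure children give a pure or neutral cluster. So a low birth has pure and neutral children, or a high child, or a low child whose sibling is pure or low. By Lemma 5.3 and (7), low births have mass

$$\lesssim z_tq^k+h_t+l_te^{-2\epsilon k}\lesssim z_tq^k.$$

A high cluster needs a pure or high child, and it cannot have a neutral child. So a high birth has low and pure children, or a high child whose sibling is low, high, or pure of opposite sign. High births therefore have mass

$$\lesssim l_te^{-\beta k}+h_te^{-2\epsilon k}\lesssim z_tq^ke^{-(\beta/2+2\epsilon)k}.$$

*Lifetimes.* Define the *excess* of a low cluster as $|\sigma(A)|-\xi_t$, and that of a high cluster as $1-|\sigma(A)|-\xi_t$. It lies in $(0,1)$. A continuation turns excess $x$ into at most $x/2-L^{-3}$. So a chain of continuations is shorter than $\Lambda=\lceil3\log_2L\rceil$, and along it the size grows by a factor $O(L^3)$. Taking maxima over $\max(1,t-\Lambda)\le i\le t$, we get

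$$l_{t+1}\lesssim\max_iz_iq^{k_i},\qquad h_{t+1}\lesssim\max_iz_iq^{k_i}e^{-(\beta/2+2\epsilon)k_i}.$$

In this range $z_i\le2z_{t+1}$, and Lemma 5.2 gives $k_i\ge(1-O(1/\Gamma))k_{t+1}$. For large $\Gamma$, this proves (7) at $t+1$.

Finally, $z_t+l_t+h_t$ increases only when a pure cluster merges with something other than a pure cluster of its sign. By Lemma 5.3(a) and (7), the increase in round $t$ is $\lesssim e^{-\beta k_t/2}$. The total is at most $Le^{-\beta k_0/3}\le L^{1-\beta/(6c)}\le L^{-\Gamma-3}$. ∎

After the $\tau$ rounds, continue until all densities are below $\theta^*=pK(\frac12)$. Call the resulting partition $\mathcal P^*$. This moment does not precede the end of the rounds, since each $x_t$ has density at least $4^{-t}>p$. The proof of the last lemma is deferred to Appendix B.

**Lemma 5.5.** *Whp $\sum_{A\in\mathcal P^*}|A||\sigma(A)|=(1-o(1))n$.*

We can now finish the proof of the theorem. Let $V_+$ and $V_-$ be the communities. By Lemma 5.5, the union $V'$ of the positive clusters of $\mathcal P^*$ differs from $V_+$ in $o(n)$ vertices.

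Fix $0<\gamma<\frac1{10}$, and suppose every positive cluster misses at least $\gamma n$ vertices of $V'$. Then these clusters can be divided into two groups of at least $\gamma n$ vertices each. The density between the groups is below $\theta^*$. But Observation 2.2 shows that it is $(1-o(1))p$, a contradiction. So a single cluster agrees with $V_+$ up to $o(n)$ vertices, and likewise for $V_-$.

For the value, write the mean weights as $\delta p$ times the clique on $V$, plus $(1-\delta)p$ times the cliques on $V_\pm$. The first part contributes equally to all trees. For the second part,

$$\sum_{i,j\in V_\pm}|T_{ij}|\ \ge\sum_{i,j\in V_\pm}|T_{ij}\cap V_\pm|.$$

By Observation 2.2, applied to the tree restricted to $V_\pm$, the right side is the same for all trees. The tree of Average-Linkage attains equality up to $o(n^3)$. The optimum has order $pn^3$, so the concentration bound of Observation 2.2 completes the proof. ∎

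## 6 Conclusion - Discussion

The worst-case ratio $\frac13$ describes how Average-Linkage behaves on standard random graphs with very strong communities. Averaging might be expected to remove noise as clusters grow. On sparse data, however, the algorithm keeps selecting extreme fluctuations that involve only a few edges.

Our recovery theorem covers Poisson weights and two communities. For Bernoulli weights we have proved only the negative side, and the matching positive statement remains open. It also remains to find the sharp constant in the exponent, and to treat deterministic tie-breaking rules.

## A Deferred Proofs of Section 4

*Proof of Lemma 4.4.* We have $\mu\le p^{0.95}=o(1)$. We use two elementary bounds for integers $i\ge1$:

$$\mathbb P[Y_m\ge i]\le(emp/i)^i,\qquad \mathbb P[Y=i]\ge\tfrac12(\mu/i)^i.$$

In the Bernoulli case the second requires $i\le s^2$.

*Assumption (A1).* Write $x_t=(\theta,u)$ with $\theta=j/s^2$. Here $j\ge1$, because $y_1<p/2\le\mathbb P[Y\ge1]$. For $m\ge2s^2$,

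$$\mathbb P[Y_m\ge\theta m]\le(e\mu/j)^{2j}\le200\mu\,\mathbb P[Y\ge j],$$

$$\mathbb P[Y_m>\theta m]\le(e\mu/j)^{2j+1}\le200\mu\,\mathbb P[Y>j].$$

For Bernoulli weights with $j=s^2$, omit the middle term of the second line, since both probabilities are zero. Combining the two lines with weights $1-u$ and $u$ gives $F_m(x_t)\le200\mu y_1<y_0$.

*Rates.* Let $j=j(y)\ge1$ with $y\in[y_0,y_1]$. From $y_0\le\mathbb P[Y\ge j]\le\mu^j$ we get $j\le2L/\ln(1/p)$. Also $\mathbb P[Y=j]\ge\frac12\mathbb P[Y\ge j]\ge y_0/2$. Any configuration of total weight $j$ on $A\times B$ has probability at least $\delta^j$ times its probability when all means equal $p$. This settles $t=0$, so let $t\ge1$.

If $j=1$, Lemma 3.1 with $\gamma=0$ and $\mathbb P[Y=1]\ge\mu/2$ gives $r_{AB}\ge\delta-8R/(np)\ge\delta-1/R$.

If $j\ge2$, consider equal means and condition on total weight $j$. Two randomly chosen units of weight lie in opposite quadrants of $A\times B$ with probability at least $\frac14$. In that case all four half-blocks are nonempty. Lemma 3.1 with $\gamma=1$ gives

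$$r_{AB}\ge\tfrac14\delta^j-8ps^4R^2\ge\tfrac14\delta^j-1/R.$$

If $np^2\le R^{-4}$, then $\mathbb P[Y\ge2]\le\mu^2<y_0$, so $j=1$ throughout. In the two-community instance, $\mathbb P[w(A,B)=1]\ge(1-\mu)\mu K(\sigma(A)\sigma(B))$, while $\mathbb P[Y=1]\le\mu$. Lemma 3.1 with $\gamma=0$ gives the last claim. ∎

## B Deferred Proofs of Section 5

*Proof of Lemma 5.2.* The bounds on $k_t$ follow from $\Gamma\ln L\le\ln(k_t/\mu)\le\ln L+cL/\ln L$. The sequence $k_t$ increases, and $L/k_t-L/k_{t+1}=\ln4-\ln(k_{t+1}/k_t)$.

Since $\mu\to0$, Stirling's formula gives $\ln\mathbb P[Y\ge i]=-(1+o(1))\,i\ln(i/\mu)$, uniformly in $i\ge1$. Both $y_0$ and $y_1$ are $n^{-1+o(1)}$, and $k_t\to\infty$. Hence $j=(1+o(1))k_t$. For $m\ge2s^2$ we get $F_m(x_t)\le(e\mu/j)^{2j}=n^{-2+o(1)}$, which is (A1).

Write $K=K(\sigma(A)\sigma(B))$. Then $\mathbb P[w(A,B)=j]/\mathbb P[Y=j]=K^je^{\mu(1-K)}=(1+o(1))K^j$. With Lemma 3.1, this gives the upper bound, and the lower bound for $t=0$.

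For $t\ge1$ take $\gamma=\delta j/4$. Given $w(A,B)=j$, each unit of weight independently falls in a given half-block with probability at least $\delta/2$. So all half-blocks have weight at least $\gamma$ with probability $1-o(1)$. The error term $4s^2y_1\mathbb P[Y\ge\gamma]=n^{-1-\delta/4+o(1)}$ is negligible compared with $\mathbb P[w(A,B)=j]\ge\delta^jy_0/2=n^{-1-o(1)}$. ∎

*Proof of Lemma 5.5.* Now $s=2^\tau$, so $ps^2>L^{-\Gamma}/4$. We consider the merges between the end of the rounds and $\mathcal P^*$. Call a cluster *clean* if it is a union of pure members of $\mathcal R_\tau$ of one sign. A clean cluster has $|\sigma(A)|\ge1-L^{-2}$. Call a vertex *dirty* if it is in no pure member of $\mathcal R_\tau$. By (6) and Lemma 5.4, there are $o(n)$ dirty vertices.

The sum $\Psi=\sum_A|A||\sigma(A)|$ thus starts at $(1-o(1))n$. It never increases. It decreases only at merges of opposite signs, which we call *wrong*, and then by at most twice the smaller size.

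*Step 1: wrong merges are small.* Sets of opposite signs have expected density at most $qp$, which is a constant factor below $\theta^*$. Put $S=C_1L/p$ for a large constant $C_1=C_1(\delta)$. If $|A||B|\ge S$, the Chernoff bound shows that such a pair has density at least $\theta^*$ with probability at most $n^{-3}$. By Lemma 2.1, whp every wrong merge has $|A||B|<S\le s^2L^{\Gamma+2}$.

*Step 2: few wrong merges join two clean clusters.* Put

$$J(\theta)=\theta\ln\frac\theta p-\theta+p,\qquad c_1=\ln\frac1q-1+q>0,\qquad Q=\exp\Big(\frac{c_1L}{4(\Gamma+2)\ln L}\Big).$$

For small $c$ we have $S\le Q^{1/10}$. For $s\le a\le\sqrt S$, define $\theta_a>p$ by $a^2J(\theta_a)=L-\ln Q$. It decreases with $a$.

Since $L^{-\Gamma}/4\le pa^2\le C_1L$, we have $a^2\theta_a=O(L)$, and so $\theta_a/p=O(L^{\Gamma+1})$. As $J(\theta)\le\theta\ln(\theta/p)$ for $\theta\ge p$, it follows that $a^2\theta_a\ge L/(2(\Gamma+2)\ln L)$.

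Take sets of opposite signs and sizes $a\le b$. For $\theta\ge p$, replacing $p$ by $qp$ in $J$ increases $J(\theta)$ by at least $c_1\theta$. By the Chernoff bound, their density reaches $\theta_a$ with probability at most

$$\exp\big(-a^2J(\theta_a)-c_1a^2\theta_a\big)\le\frac1{Qn}.$$

By Lemma 2.1, the expected number of wrong merges of this kind is at most $n/Q$.

Next take two disjoint sets of size $a$ and equal sign, both with $|\sigma|\ge1-L^{-2}$. Their expected density is $(1-O(L^{-2}))p$. Stirling's formula at the value $\lceil a^2\theta_a\rceil=O(L)$ shows that their density reaches $\theta_a$ with probability at least $QL^{-\Gamma-3}/n$.

Let $N_a=\lceil4aL^{\Gamma+4}n/Q\rceil+1$. There are at most $n^{aN_a}$ families of $N_a$ disjoint such sets of one sign. Each family contains no pair of density at least $\theta_a$ with probability at most $n^{-2aN_a}$. So whp, for all $a$, every such family contains such a pair.

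Consequently, at the first moment of this phase when all densities are below $\theta_a$, at most $2aN_a$ clean clusters have size at most $a$. Every later clean cluster of size $a$ contains one of these, and distinct clusters of equal size are disjoint. So at most $2aN_a$ merges of density below $\theta_a$ involve a clean cluster of size $a$. Summing over $a\le\sqrt S$, whp at most $nQ^{-1/2}$ wrong merges join two clean clusters.

*Step 3: the total loss.* A wrong merge with both sizes at least $s$ produces a cluster that is not clean and has size at most $2S/s$. This cluster contains either a non-pure cluster from the end of the rounds (possibly irregular) or a wrong merge of two clean clusters. The maximal clusters produced in this way therefore cover at most

$$\frac{2S}s\Big(\frac{nL^{-\Gamma-3}}s+nR^{-1/2}+nQ^{-1/2}\Big)=o(n)$$

vertices. All merges inside them together decrease $\Psi$ by at most this amount.

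In any other wrong merge, the smaller side has size below $s$ and consists of dirty vertices. Merges whose result also has size below $s$ take place entirely among dirty vertices, so together they cost $o(n)$. In the remaining merges the smaller sides are pairwise disjoint, so these cost at most twice the number of dirty vertices. Hence $\Psi=(1-o(1))n$ at $\mathcal P^*$. ∎
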